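# The Exact Cost of the Rank Constraint in Controller Design for Second Moment Polytopic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Ito and Fujimoto design feedback gains for second moment polytopic (SMP) systems by solving linear matrix inequalities (LMIs) under a rank-one constraint. This paper determines how much that design loses in the decay rate of the second moment. We consider time-varying systems with $N$ vertices, all of which are attained, and LMIs with a common Lyapunov matrix. The benchmark is the best controller that observes the state and the past values of the uncertain parameter.

In its original form the design has no finite loss factor, and it is infeasible for a known controllable plant of order two. Changing one matrix in its compression operator removes this defect. For the modified LMIs, the worst-case loss factor over all dimensions is **exactly $N$ under every fixed bound on the rank, and exactly $\sqrt N$ when the rank is free**. In dimension $n$, reaching the factor $\sqrt N$ can require rank $\Omega(n/\log n)$.

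The rank-free problem is convex for a given rate, and each of its solutions yields a controller. For a deterministic polytope, this controller is a static nonlinear state feedback. For a stochastic system, it uses the parameter with a delay of one step. Examples show that neither the nonlinearity nor the delayed measurement can be avoided in general.

## 1 Introduction

Controllers for systems with both noise and uncertainty are usually obtained from sufficient conditions. When such a condition is infeasible, the designer needs to know whether the plant or the condition is responsible. We study this question for the SMP systems of Ito and Fujimoto [1], in which the second moment of the system matrices ranges over a polytope.

For independent identically distributed coefficients, exact design conditions are known [2, 3]. To include uncertainty, [1] applies the slack-variable inequality of [4] to the dynamics of the state's second moment. This leads to LMIs in a matrix $Z\succeq0$ that must have rank one, and an iterative algorithm searches for such a matrix. A related design based on Kronecker products appears in [5], where conservatism is assessed numerically.

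Quantitative results exist for switched systems without input. With $N$ modes, quadratic and quartic Lyapunov functions estimate the squared joint spectral radius within factors $N$ and $\sqrt N$, respectively [6, 7]. Worst cases for quadratic functions were studied in [8]. It is also known that no fixed degree or number of quadratic pieces covers all stable systems [9].

With an input, nonlinear feedback can outperform linear feedback [10]. Hierarchies of LMIs of growing size produce controllers with memory [11] or piecewise linear controllers [12]. For deterministic switched systems, memory of past modes can always be removed [13]. We know of no earlier result that quantifies the cost of the rank constraint in [1], or that gives a meaning to solutions of higher rank.

The contributions are the following.

1. The original conditions can be infeasible for a known controllable plant. Without the rank constraint, they can be feasible for an unstabilizable one. Both effects come from the inner product implicit in half vectorization.
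2. With the trace inner product instead, a solution of any rank defines a controller that achieves the certified rate. In general it needs the past parameters, but for deterministic polytopes it needs only the current state.
3. The modified conditions have worst-case loss $N$ for every fixed rank and $\sqrt N$ for unrestricted rank. The rank constraint thus removes convexity and squares the worst-case loss.
4. For deterministic polytopes, $N$ LMIs of order $n(n+1)$ give a static feedback whose decay rate in the state norm is within any factor larger than $N^{1/4}$ of the optimum. This extends the quartic guarantee of [6, 7] from analysis to design.

Section 2 fixes notation and Section 3 poses two problems. Section 4 solves them, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Notation

- $\mathbb S^n$: the real symmetric $n\times n$ matrices
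- $e_a$: the $a$-th standard basis vector
- $X^\dagger$: the Moore–Penrose inverse of $X$
- $\operatorname{vec}$, $\operatorname{vech}$: vectorization and half vectorization
- $C_{\rm e}$, $C_{\rm d}$: the elimination and duplication matrices, so that $C_{\rm e}\operatorname{vec}X=\operatorname{vech}X$ and $C_{\rm d}\operatorname{vech}X=\operatorname{vec}X$ for $X\in\mathbb S^n$
- $\langle X,Y\rangle:=\operatorname{tr}(XY)$, with norm $\|X\|_F$; adjoints $\Phi^*$ refer to this inner product
- $\langle X,Y\rangle_{\rm v}:=\operatorname{vech}(X)^\top\operatorname{vech}(Y)$
- $J_K:=\begin{bmatrix}I\\-K\end{bmatrix}$ for a gain $K$

## 3 Rank-constrained design with problem settings

### 3.1 Target systems and design conditions

Consider
$$x_{t+1}=A_tx_t+B_tu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,\tag{1}$$
with deterministic $x_0$. For each parameter sequence $(\theta_t)$, the vectors $v_t=\operatorname{vec}[A_t,B_t]$ are independent, and the law of $v_t$ is determined by $\theta_t$. Densities are not required.

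**Assumption 1 (Time-varying SMP system with attained vertices).** The parameter varies arbitrarily within its set, and
$$\mathrm E[v_tv_t^\top]=\sum_{k=1}^N\phi_k(\theta_t)M^{(k)},$$
where $\phi$ takes values in the unit simplex. For each $k$, some parameter value, called mode $k$, has $\phi=e_k$.

Let $\mathrm E_k$ denote expectation in mode $k$, and put
$$\mathcal M_k(W):=\mathrm E_k\big[[A,B]\,W\,[A,B]^\top\big].$$
This map depends linearly on $M^{(k)}\succeq0$ and preserves positive semidefiniteness.

We represent a *deterministic polytope* $[A_t,B_t]\in\operatorname{conv}\{[A^{(k)},B^{(k)}]\}$ by the SMP system that switches among its $N$ vertices.

**Definition 1 (Optimal rate).** A controller is *admissible* if $u_t$ is a measurable function of $x_0,\dots,x_t$ and $\theta_0,\dots,\theta_{t-1}$ with finite second moment. It *achieves the rate* $\beta>0$ if, for some constant $c$,
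$$\mathrm E\|x_t\|^2\le c\,\beta^t\|x_0\|^2$$
for all $x_0$, all $t$ and all parameter sequences. The infimum of the achievable rates is $\beta_*$.

Our $\beta$ corresponds to $\widetilde\beta$ in [1]. Under an admissible controller, the second moments $X_t$ of $x_t$ and $W_t$ of $(x_t,u_t)$ satisfy
$$X_{t+1}=\sum_k\phi_k(\theta_t)\mathcal M_k(W_t).\tag{2}$$

The design variable of [1] is a matrix $Z\succeq0$ of order $n(n+m)$. If its rank is at most $r$, write $Z=\sum_{i=1}^rz_iz_i^\top$, where $z_i$ stacks $\operatorname{vec}H_i$ and $\operatorname{vec}L_i$ for some $H_i\in\mathbb R^{n\times n}$ and $L_i\in\mathbb R^{m\times n}$. Define
$$\mathcal Z(X):=\sum_i\begin{bmatrix}H_i\\-L_i\end{bmatrix}X\begin{bmatrix}H_i\\-L_i\end{bmatrix}^\top,\qquad
\mathcal H(X):=\sum_iH_iXH_i^\top,\qquad \mathcal F_k:=\mathcal M_k\circ\mathcal Z.$$
These maps are linear in $Z$. On vectorized matrices, $\mathcal H$ and $\mathcal F_k$ are represented by
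$$F_0=\sum_iH_i\otimes H_i,\qquad F_k=\sum_i\mathrm E_k\big[(AH_i-BL_i)\otimes(AH_i-BL_i)\big].$$
The LMIs under study are
$$Q\succ0,\qquad
\begin{bmatrix}\beta^2Q&(CF_kC_{\rm d})^\top\\ CF_kC_{\rm d}&CF_0C_{\rm d}+(CF_0C_{\rm d})^\top-Q\end{bmatrix}\succeq0\quad(k=1,\dots,N).\tag{3}$$

**Definition 2 (Design conditions).** Let $r\in\{1,2,\dots,\infty\}$ and $\beta>0$.

- The *original condition* $(\mathrm O_r)$ asks for $Q$ and $Z\succeq0$ with $\operatorname{rank}Z\le r$ that satisfy (3) with $C=C_{\rm e}$.
- The *symmetrized condition* $(\mathrm S_r)$ asks the same with $C=C_{\rm d}^\top$.

The infimum of the $\beta$ for which $(\mathrm S_r)$ is feasible is $\gamma_r$.

Condition $(\mathrm O_1)$ is (C3.1), equivalently (C2.1), of [1], with the common $Q$ used there for time-varying systems. Multiplying $[A_t,B_t]$ by $\sqrt\lambda$ multiplies both $\beta_*$ and $\gamma_r$ by $\lambda$.

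### 3.2 Problem statements

***Problem 1 (meaning of higher rank).*** Determine what a solution of (3) certifies when $\operatorname{rank}Z>1$.

***Problem 2 (cost of low rank).*** Determine $\Gamma_r(N):=\sup\gamma_r/\beta_*$, where the supremum is over systems of all dimensions that satisfy Assumption 1 with $N$ vertices and have $\beta_*>0$.

## 4 Main results

### 4.1 Overview

The results are summarized below.

| Condition | Convex for given $\beta$ | What a solution provides | Worst-case loss |
|---|---|---|---|
| $(\mathrm O_1)$ | no | a constant gain [1] | no finite factor |
| $(\mathrm O_\infty)$ | yes | no guarantee | not applicable |
| $(\mathrm S_r)$, $r$ fixed | not in general | an admissible controller | $N$ |
| $(\mathrm S_\infty)$ | yes | an admissible controller | $\sqrt N$ |

Section 4.2 treats the first two rows. Section 4.3 constructs the controllers, and Sections 4.4 and 4.5 prove matching upper and lower bounds.

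### 4.2 Key idea: Reading the LMIs through an inner product

Put $q(Y):=\operatorname{vech}(Y)^\top Q\operatorname{vech}(Y)$ and $h(Y):=\langle Y,\mathcal H(Y)\rangle$. For $C=C_{\rm d}^\top$, the block inequality in (3) says that
$$\beta^2q(X)+2\langle Y,\mathcal F_k(X)\rangle+2h(Y)-q(Y)\ge0\qquad(X,Y\in\mathbb S^n).\tag{4}$$
Setting $X=0$, and then taking the discriminant in the scale of $X$, gives the necessary conditions
$$0<q(Y)\le2h(Y)\quad(Y\ne0),\qquad |\langle Y,\mathcal F_k(X)\rangle|\le2\beta\sqrt{h(X)h(Y)}.\tag{5}$$
Conversely, (4) holds with $q=h$ if $h$ is positive definite and
$$|\langle Y,\mathcal F_k(X)\rangle|\le\beta\sqrt{h(X)h(Y)}\qquad(X,Y\in\mathbb S^n).\tag{6}$$

For $C=C_{\rm e}$, the same statements hold with $\langle\cdot,\cdot\rangle_{\rm v}$ everywhere, including in the definition of $h$. The positive semidefinite cone is self-dual for $\langle\cdot,\cdot\rangle$, but not for $\langle\cdot,\cdot\rangle_{\rm v}$ when $n\ge2$. The difference is already visible for $n=2$ and $m=N=1$.

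**Theorem 1 (Effect of the original compression).** Let $c>0$.

1. The deterministic plant
$$A=c\begin{bmatrix}1&1\\-1&-1\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix}$$
is controllable and has $\beta_*=0$. However, $(\mathrm O_1)$ requires $\beta>c^2/216$. For $c=15$, none of the design conditions (C2.1), (C2.2), (C3.1), (C3.2) of [1] is feasible.
2. Let $p=(1,1)^\top/\sqrt2$, and let $\xi_t,\zeta_t$ be independent standard normal variables. The plant
$$x_{t+1}=c\,p\,(\xi_t\,p^\top x_t+\zeta_tu_t)$$
has $\beta_*=c^2$. However, $(\mathrm O_\infty)$ is feasible, with strict inequality in (3), for every $\beta>0$.

*Proof.* See Appendix A.

**Remark 1 (Relation to [1]).** Theorem 1 contradicts no statement of [1], which claims only sufficiency, and only at rank one. It explains why Problems 1 and 2 are studied below for the symmetrized condition.

### 4.3 Solutions to Problem 1: Feedback from any rank

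Let $(Q,Z)$ solve $(\mathrm S_\infty)$. For $X\succeq0$, let $\Lambda(X)$ be the minimizer of the strictly convex program
$$\min_Y\ h(Y)-\langle Y,X\rangle\quad\text{subject to}\quad Y\succeq0,\ \ \mathcal H(Y)\succeq X.\tag{7}$$
Define the gain
$$K(X):=\Big(\sum_iL_iYH_i^\top\Big)\Big(\sum_iH_iYH_i^\top\Big)^{\dagger},\qquad Y=\Lambda(X).\tag{8}$$

**Theorem 2 (Controllers of arbitrary rank).** Suppose that $(Q,Z)$ solves $(\mathrm S_\infty)$ for $\beta$. Then (7) has a unique solution, and the following hold.

1. The controller $u_t=-K(X_t)x_t$, where
$$X_0=x_0x_0^\top,\qquad X_{t+1}=\sum_k\phi_k(\theta_t)\,\mathcal M_k\big(J_{K(X_t)}X_tJ_{K(X_t)}^\top\big),$$
is admissible and achieves the rate $\beta$.
2. For a deterministic polytope, the static homogeneous feedback $u_t=-K(x_tx_t^\top)x_t$ achieves the rate $\beta$ for all sequences in the polytope. It uses no information on the parameter.

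*Proof.* See Appendix B.

**Remark 2 (Interpretation of Theorem 2).** The gain is scheduled by the state of the expanded system of [1]. At rank one, (8) produces the same inputs as the constant gain $L_1H_1^{-1}$. Reading a gain from a joint moment matrix is a known device; see, e.g., [14]. The new step is (7), whose complementarity relation cancels the slack terms in (4).

### 4.4 Solutions to Problem 2: Upper bounds

**Theorem 3 (Guaranteed rates).** Every system satisfying Assumption 1 obeys
$$\beta_*\le\gamma_\infty\le\sqrt N\,\beta_*,\qquad \gamma_\infty\le\gamma_r\le\gamma_1\le N\beta_*.$$

*Proof.* See Appendix C.

**Remark 3 (Origin of the bounds).** Summing over all mode sequences is the technique behind the analysis bounds of [6, 7]. We apply it to the joint moments of state and input under an arbitrary admissible controller. For $N=1$, the symmetrized condition is exact at every rank.

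### 4.5 Solutions to Problem 2: Lower bounds

For a power of two $d\ge2$, let $G$ be the Sylvester–Hadamard matrix of order $d$, with columns $g_1,\dots,g_d$. It is symmetric, has entries $\pm1$, and satisfies $G^2=dI$ and $\operatorname{tr}G=0$. We identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^n$.

The next lemma limits how strongly a form of low rank can favor one of the bases $(e_a)$ and $(g_a)$.

**Lemma 1 (Rank inequality).** Let $H_1,\dots,H_r$ be real $n\times n$ matrices such that $h(Y)=\sum_i\operatorname{tr}(YH_iYH_i^\top)$ is positive definite on $\mathbb S^n$. If $h(g_ag_a^\top)\le\kappa\,h(e_ae_a^\top)$ for $a=1,\dots,d$, then
$$\kappa\ge\max\Big\{d,\ \frac{d^2}{3r}\Big\}.$$

*Proof.* See Appendix D.

**Definition 3 (Cyclic Hadamard system).** Given $N\ge2$ and $T\ge1$, let $d$ be the power of two with $N^T/2<d\le N^T$. Assign distinct words $w(a)\in\{1,\dots,N\}^T$ to $a=1,\dots,d$. Let $D_{s,k}$ be the diagonal projector onto the coordinates $a$ with $w_s(a)=k$.

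The state consists of $T$ blocks in $\mathbb R^d$, so $n=Td$. The matrix $A^{(k)}$ sends block $s$ to block $s+1$, cyclically. It does so through $D_{1,k}G$ for $s=1$ and through $D_{s,k}$ for $s>1$. Finally, $B^{(k)}=0$.

**Theorem 4 (Lower bound at every rank).** The cyclic Hadamard system has $\beta_*=1$ and
$$\gamma_r^{2T}\ge\max\Big\{\frac d4,\ \frac{d^2}{12r}\Big\}\qquad(r=1,2,\dots,\infty).\tag{9}$$
If $\varepsilon I$ is added to every vertex $M^{(k)}$, with $\varepsilon>0$, then (9) remains true and $1\le\beta_*\le1+\varepsilon nd^2$.

*Proof.* See Appendix E.

**Corollary 1 (Solutions to Problem 2).** For every $N\ge1$ and every finite $r$,
$$\Gamma_r(N)=N,\qquad \Gamma_\infty(N)=\sqrt N.$$
Moreover, let $N\ge2$ and $0<\alpha\le1$. If a cyclic Hadamard system satisfies $\gamma_r\le N^{1-\alpha/2}\beta_*$, then
$$r\ge\frac1{48}\Big(\frac n{\log_2n}\Big)^{\alpha}.$$

*Proof.* Theorem 3 gives the upper bounds and settles $N=1$. Since $d>N^T/2$, inequality (9) gives
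$$\gamma_r\ge(48r)^{-1/(2T)}N,\qquad\gamma_\infty\ge8^{-1/(2T)}\sqrt N.$$
Letting $T\to\infty$ proves both equalities.

If $\gamma_r\le N^{1-\alpha/2}$, the first inequality gives $48r\ge N^{\alpha T}\ge(n/T)^\alpha$. Finally, $2^T\le d\le n$, so $T\le\log_2n$. ∎

**Remark 4 (Scope of Corollary 1).** Both suprema are approached by deterministic systems. By the last statement of Theorem 4, they are also approached by zero-mean Gaussian systems with positive definite uncertain covariance, as in Example 1 of [1]. The upper bounds on $\beta_*$ in Theorem 4 use only $K=0$. Hence the suprema are unchanged if $\beta_*$ is replaced by the best rate of a constant gain.

## 5 Demonstration with examples

### 5.1 Ranks required by Hadamard systems

**Example 1 (Two vertices).** Take $N=2$ and multiply the matrices of Definition 3 by $\sqrt{0.7}$. Then $\beta_*=0.7$, and $(\mathrm S_\infty)$ is feasible at $\beta=0.99$ for every $T$. By (9), any solution with $\beta\le1$ has rank at least $1.96^T/12$. Thus rank one is impossible for $T=4$, and the rank is at least $70$ for $T=10$. No method of rank minimization can do better on these instances.

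**Example 2 (The exponent of the rank is sharp for $T=1$).** Let $N$ be a power of two and $T=1$, so that $A^{(k)}=e_kg_k^\top$. For every divisor $r$ of $N$,
$$\frac N{\sqrt{12r}}\le\gamma_r\le\frac N{\sqrt r}.$$

The lower bound is (9). For the upper bound, split the coordinates into $r$ equal groups with projectors $\Pi_i$. Take $H_i=\Pi_i+\varepsilon I$ and $L_i=0$. Then $h(Y)=\sum_{a,b}c_{ab}Y_{ab}^2$, where
$$c_{ab}>0,\qquad c_{aa}\ge1,\qquad \sum_{a,b}c_{ab}=r(N/r+\varepsilon N)^2=:\beta^2.$$
Consequently $h(A^{(k)\top}YA^{(k)})=\beta^2Y_{kk}^2\le\beta^2h(Y)$. Since $\mathcal H$ is self-adjoint, the Cauchy–Schwarz inequality gives (6). Now let $\varepsilon\to0$.

### 5.2 Limits on the form of the controller

The controllers of Theorem 2 are more elaborate than the constant gains of [1]. In general this is unavoidable.

**Proposition 1 (Nonlinearity and delayed measurement are needed).**

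1. For each power of two $N\ge2$, there is a deterministic polytope with $N$ vertices and $\gamma_\infty\le\sqrt N$ for which no constant gain achieves a rate below $N/4$.
2. For each integer $\nu\ge2$, there is a stochastic SMP system with $2\nu$ vertices and $\gamma_\infty\le(\nu-1)^{1/4}$ for which no admissible controller using only $x_0,\dots,x_t$ achieves a rate below $\frac12(\nu-1)^{1/2}$.

*Proof.* See Appendix F.

For $N\ge32$ and $\nu\ge18$, respectively, these systems can be rescaled so that $\gamma_\infty<1$ while the restricted controllers achieve no rate below one.

## 6 Conclusion

Once the compression operator of [1] is symmetrized, its LMIs certify a controller at every rank. For time-varying systems with $N$ attained vertices, the worst-case loss is $N$ at every fixed rank and $\sqrt N$ at unrestricted rank. The better guarantee uses nonlinear feedback for deterministic polytopes and a delayed parameter measurement for stochastic systems.

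We have not determined the exact worst case when the rank grows as a power of $n$, for which Corollary 1 gives only a lower bound. Time-invariant uncertainty with vertex-dependent Lyapunov matrices is not treated.

## Appendix A. Proof of Theorem 1

In this appendix $h(Y)=\langle Y,\mathcal H(Y)\rangle_{\rm v}$ and $b_\pm=(1,\pm1)^\top$.

**Statement 1.** We have $A=c\,b_-b_+^\top$ and $B=b_+$. Thus $AB=2c\,b_-$ and $A^2=0$, which give controllability and $\beta_*=0$.

Suppose that $(\mathrm O_1)$ holds with matrices $H,L$. For $y\in\mathbb R^2$, define $Y_y$ by $\operatorname{vech}Y_y=(y_1^2,2y_1y_2,y_2^2)^\top$, so that $\langle Y_y,X\rangle_{\rm v}=y^\top Xy$. Put
$$a_j=y_j[H^\top y]_j,\qquad\sigma(y)=a_1+a_2=y^\top Hy,\qquad\delta(y)=a_1-a_2.$$
By (5), for $y\neq0$,
$$0<h(Y_y)=a_1^2+4a_1a_2+a_2^2=\tfrac12(3\sigma^2-\delta^2).\tag{10}$$
So $\sigma$ is definite. After replacing $(H,L)$ by $(-H,-L)$ if necessary, it is positive definite.

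Put $\tau=H_{11}+H_{22}$, $s=H_{21}+H_{12}$ and $s'=H_{21}-H_{12}$. By (10), both forms
$$\sqrt3\sigma\pm\delta=(\sqrt3\pm1)H_{11}y_1^2+(\sqrt3s\pm s')y_1y_2+(\sqrt3\mp1)H_{22}y_2^2$$
are positive definite. Hence $(\sqrt3s\pm s')^2<8H_{11}H_{22}\le2\tau^2$ for both signs, and so $|s|<\sqrt{2/3}\,\tau<5\tau/6$.

It follows that $\sigma(b_+)>\tau/6$ and $\sigma(b_-)<2\tau$. The first inequality shows that $w=H^\top b_+$ has an entry $w_j>\tau/12$. The second, with (10), gives $h(Y_{b_-})^{1/2}<3\tau$.

Apply (5) with $X=e_je_j^\top$ and $Y=Y_{b_-}$. Here $h(X)=H_{jj}^2\le\tau^2$. Since $b_-^\top(AH-BL)=2c\,w^\top$, we obtain
$$\frac{c^2\tau^2}{36}<4c^2w_j^2=\langle Y,\mathcal F_1(X)\rangle_{\rm v}\le6\beta\tau^2.$$
Thus $\beta>c^2/216$. For $N=1$, each of the four conditions of [1] implies $(\mathrm O_1)$ with some $\beta\le1$, which is impossible for $c=15$.

**Statement 2.** We have $\mathrm E(p^\top x_{t+1})^2=c^2\,\mathrm E[(p^\top x_t)^2+u_t^2]$, and $x_{t+1}$ is parallel to $p$. Hence $\beta_*=c^2$.

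Let $P_\pm=\frac12b_\pm b_\pm^\top$. Direct calculation gives
$$\langle P_\pm,X\rangle_{\rm v}=\tfrac14\langle3P_\pm+P_\mp,X\rangle.\tag{11}$$
For $\varepsilon>0$, let $\mathcal Z(X)$ be block diagonal, with input block $2\varepsilon\langle P_-,X\rangle$ and state block
$$\mathcal H(X)=\varepsilon\langle P_+,X\rangle_{\rm v}P_++\langle P_-,X\rangle_{\rm v}P_-+\varepsilon^2X.$$
This map comes from some $Z\succeq0$, by (11) and the following observation.

> **(R)** If $S=\sum_ia_ia_i^\top$ and $W=\sum_jb_jb_j^\top$, then $\langle S,X\rangle W=\sum_{i,j}(b_ja_i^\top)X(b_ja_i^\top)^\top$. Thus, for $S,W\succeq0$, the map $X\mapsto\langle S,X\rangle W$ comes from a matrix $Z\succeq0$ of trace $\operatorname{tr}S\operatorname{tr}W$.

The form
$$h(Y)=\varepsilon\langle P_+,Y\rangle_{\rm v}^2+\langle P_-,Y\rangle_{\rm v}^2+\varepsilon^2\langle Y,Y\rangle_{\rm v}$$
is positive definite. By (11), $\langle P_+,X\rangle_{\rm v}+2\langle P_-,X\rangle=3\langle P_-,X\rangle_{\rm v}$. Therefore
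$$\langle Y,\mathcal F_1(X)\rangle_{\rm v}=c^2\langle P_+,Y\rangle_{\rm v}\big(3\varepsilon\langle P_-,X\rangle_{\rm v}+\varepsilon^2\langle P_+,X\rangle\big).$$
Since $|\langle P_+,X\rangle|\le2\langle X,X\rangle_{\rm v}^{1/2}$, the absolute value of this expression is at most $5c^2\sqrt\varepsilon\sqrt{h(X)h(Y)}$. So (3) holds strictly with $q=h$ whenever $5c^2\sqrt\varepsilon<\beta$. ∎

## Appendix B. Proof of Theorem 2

We use Stampacchia's theorem [15, Chapter II] in the following form. Let $\mathcal H$ be a linear map on a Euclidean space with $\langle Y,\mathcal H(Y)\rangle>0$ for $Y\ne0$, and let $\mathcal K$ be nonempty, closed and convex. For each $X$ there is a unique $Y\in\mathcal K$ such that $\langle\mathcal H(Y)-X,Y'-Y\rangle\ge0$ for all $Y'\in\mathcal K$. This $Y$ is a Lipschitz function of $X$. The map $\mathcal H$ need not be self-adjoint.

By (5), the theorem applies with $\mathcal K$ the positive semidefinite cone. Testing with $Y'=0$, $Y'=2Y$ and $Y'=Y+S$ for $S\succeq0$ gives
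$$Y\succeq0,\qquad\mathcal H(Y)\succeq X,\qquad h(Y)=\langle Y,X\rangle.\tag{12}$$
The objective of (7) equals $\langle Y,\mathcal H(Y)-X\rangle$, which is nonnegative on the feasible set. Hence the matrix in (12) is the unique minimizer $\Lambda(X)$. The map $\Lambda$ is continuous and positively homogeneous. Thus $K$ is measurable and $K(\lambda X)=K(X)$ for $\lambda>0$.

Put $V(X)=q(\Lambda(X))^{1/2}$. By (12), $\operatorname{tr}X\le\operatorname{tr}\mathcal H(Y)$ and $h(Y)\le\|Y\|_F\operatorname{tr}X$. Since $q$ and $h$ are positive definite, there are $c_1,c_2>0$ with
$$c_1\operatorname{tr}X\le V(X)\le c_2\operatorname{tr}X\qquad(X\succeq0).\tag{13}$$

The generalized Schur complement gives the implication
$$W=\begin{bmatrix}S&-R^\top\\-R&U\end{bmatrix}\succeq0,\quad K=RS^\dagger\quad\Longrightarrow\quad J_KSJ_K^\top\preceq W.\tag{14}$$
For $Y=\Lambda(X)$, relations (12) and (14) yield $J_{K(X)}XJ_{K(X)}^\top\preceq\mathcal Z(Y)$.

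Now suppose that, for some $\lambda$ in the unit simplex,
$$0\preceq X'\preceq\sum_k\lambda_k\mathcal M_k\big(J_{K(X)}XJ_{K(X)}^\top\big).\tag{15}$$
Let $Y'=\Lambda(X')$. Since $Y'\succeq0$,
$$h(Y')=\langle Y',X'\rangle\le\sum_k\lambda_k\langle Y',\mathcal F_k(Y)\rangle.$$
Evaluate (4) at the pair $(-Y,Y')$ and average with the weights $\lambda_k$:
$$0\le\beta^2q(Y)-2\sum_k\lambda_k\langle Y',\mathcal F_k(Y)\rangle+2h(Y')-q(Y')\le\beta^2q(Y)-q(Y').$$
Thus (15) implies $V(X')\le\beta V(X)$.

In statement 1, $X_t$ depends only on $x_0$ and $\theta_0,\dots,\theta_{t-1}$, so the controller is admissible. By (2), $X_t$ is the second moment of $x_t$, and (15) holds with equality on the right.

In statement 2, take $X_t=x_tx_t^\top$. Then (15) follows from
$$\Big(\sum_k\lambda_ky_k\Big)\Big(\sum_k\lambda_ky_k\Big)^\top\preceq\sum_k\lambda_ky_ky_k^\top,\qquad y_k=A^{(k)}x_t+B^{(k)}u_t.$$

In both cases, (13) gives $\operatorname{tr}X_t\le(c_2/c_1)\beta^t\|x_0\|^2$. ∎

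## Appendix C. Proof of Theorem 3

Theorem 2 gives $\beta_*\le\gamma_\infty$, and $\gamma_r$ is nonincreasing in $r$. For the two remaining bounds, fix an admissible controller that achieves a rate $b>\beta_*$.

**Moments along mode sequences.** Let $\omega$ range over pairs consisting of an initial state in $\{e_i+e_j:i\le j\}$ and a finite word of modes. Write $|\omega|$ for the length of the word, and $\omega k$ for its extension by mode $k$. Let $X_\omega$ and $W_\omega$ be the second moments of $x_t$ and $(x_t,u_t)$ at $t=|\omega|$.

The input does not depend on the next mode, so
$$\mathcal M_k(W_\omega)=X_{\omega k}\qquad\text{for every }k.\tag{16}$$
The matrices $X_\omega$ with $|\omega|=0$ span $\mathbb S^n$, and their sum is positive definite. Also $\operatorname{tr}X_\omega=O(b^{|\omega|})$.

We may assume the same bound for $W_\omega$. Indeed, project the inputs orthogonally off the kernel of $\sum_k\mathrm E_k[B^\top B]$. Along mode sequences, this almost surely leaves the states unchanged. The projected inputs satisfy
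$$\|u\|^2\le c\sum_k\mathrm E_k\|Bu\|^2\le c'\Big(\|x\|^2+\sum_k\mathrm E_k\|Ax+Bu\|^2\Big)$$
for constants $c,c'$. Taking expectations and using (16) gives $\operatorname{tr}W_\omega=O(b^{|\omega|})$.

**Unrestricted rank.** Let $\beta>\sqrt N\,b$ and define
$$\mathcal Z(X)=\sum_\omega\beta^{-2|\omega|}\langle X_\omega,X\rangle W_\omega.$$
There are $O(N^t)$ indices of length $t$. By observation (R) of Appendix A, this map comes from a convergent sum $Z\succeq0$. The form
$$h(Y)=\sum_\omega\beta^{-2|\omega|}\langle X_\omega,Y\rangle^2$$
is positive definite. By (16) and the Cauchy–Schwarz inequality,
$$\begin{aligned}
|\langle Y,\mathcal F_k(X)\rangle|&=\Big|\sum_\omega\beta^{-2|\omega|}\langle X_\omega,X\rangle\langle X_{\omega k},Y\rangle\Big|\\
&\le\sqrt{h(X)}\,\Big(\beta^2\sum_\omega\beta^{-2|\omega k|}\langle X_{\omega k},Y\rangle^2\Big)^{1/2}\le\beta\sqrt{h(X)h(Y)}.
\end{aligned}$$
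This is (6). Hence $\gamma_\infty\le\sqrt N\beta_*$.

**Rank one.** We use a matrix version of the Schur test, based on the following fact. If a linear map $\Psi$ preserves the positive semidefinite cone and $\Psi(S)\preceq\lambda S$ for some $S\succ0$, then its spectral radius is at most $\lambda$. Indeed, $-S\preceq X\preceq S$ implies $-\lambda^tS\preceq\Psi^t(X)\preceq\lambda^tS$.

Let $\beta>Nb$, and put
$$\bar W=\sum_\omega\beta^{-|\omega|}W_\omega,\qquad \bar X=\sum_\omega\beta^{-|\omega|}X_\omega\succ0.$$
By (16), $\sum_k\mathcal M_k(\bar W)\prec\beta\bar X$. Obtain $K$ from $\bar W$ by (14), and set $\Phi_k(X)=\mathcal M_k(J_KXJ_K^\top)$ and $\Phi=\sum_k\Phi_k$. Then $\Phi(\bar X)\prec\beta\bar X$, so $\Phi$ has spectral radius below $\beta$.

The matrix $\bar Y=\sum_{t\ge0}\beta^{-t}(\Phi^*)^t(I)\succ0$ is therefore well defined, and
$$\Phi_k(\bar X)\preceq\beta\bar X,\qquad\Phi_k^*(\bar Y)\preceq\beta\bar Y.$$
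Take
$$H=\bar Y^{-1/2}\big(\bar Y^{1/2}\bar X\bar Y^{1/2}\big)^{1/2}\bar Y^{-1/2},\qquad L=KH.$$
The map $\mathcal H(Y)=HYH$ is self-adjoint and positive definite. Moreover, $\mathcal H(\bar Y)=\bar X$ and $\mathcal F_k=\Phi_k\mathcal H$.

The map $\Psi_k=\mathcal H^{-1}\Phi_k\mathcal H\Phi_k^*$ preserves the cone and satisfies $\Psi_k(\bar Y)\preceq\beta^2\bar Y$. Its largest eigenvalue, which is $\max_{Y\ne0}h(\Phi_k^*Y)/h(Y)$, is thus at most $\beta^2$. Consequently
$$|\langle Y,\mathcal F_k(X)\rangle|\le\sqrt{h(\Phi_k^*Y)\,h(X)}\le\beta\sqrt{h(X)h(Y)}.$$
By (6), $\gamma_1\le N\beta_*$. ∎

## Appendix D. Proof of Lemma 1

Put $\psi(x)=(x^\top H_ix)_{i=1}^r\in\mathbb R^r$, so that $h(xx^\top)=\|\psi(x)\|^2$. With $a,b$ ranging over $1,\dots,d$, define
$$\psi_a=\psi(e_a)\ne0,\qquad\sigma=\sum_a\|\psi_a\|,\qquad c_{ab}=\sum_i[H_i]_{ab}^2.$$

Let $P=\sum_ae_ae_a^\top=d^{-1}\sum_ag_ag_a^\top$. Then $\sum_a\psi_a=d^{-1}\sum_a\psi(g_a)$ and $h(P)=\sum_{a,b}c_{ab}$. Apply the triangle inequality in $\mathbb R^r$ and for the norm $\sqrt h$. With the hypothesis, this gives
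$$\Big\|\sum_a\psi_a\Big\|^2\le\frac{\kappa\sigma^2}{d^2},\qquad\sum_{a,b}c_{ab}\le\frac{\kappa\sigma^2}{d^2}.\tag{17}$$
Since $\sum_{a,b}c_{ab}\ge\sum_a\|\psi_a\|^2\ge\sigma^2/d$, we obtain $\kappa\ge d$.

Next, positivity of $h$ limits how negative the inner products $\psi_a^\top\psi_b$ can be. For $a\ne b$,
$$0\le h(e_ae_b^\top+e_be_a^\top)=2\psi_a^\top\psi_b+2\sum_i[H_i]_{ab}[H_i]_{ba}\le2\psi_a^\top\psi_b+c_{ab}+c_{ba}.$$
Hence $|\psi_a^\top\psi_b|\le\psi_a^\top\psi_b+c_{ab}+c_{ba}$, and this also holds for $a=b$. Summing and using (17),
$$\sum_{a,b}|\psi_a^\top\psi_b|\le\frac{3\kappa\sigma^2}{d^2}.$$

For a bound in the other direction, we use the trace argument behind the Welch bound [16]. The $r\times r$ matrix $S=\sum_a\psi_a\psi_a^\top/\|\psi_a\|$ has trace $\sigma$. Therefore
$$\frac{\sigma^2}r\le\operatorname{tr}S^2=\sum_{a,b}\frac{(\psi_a^\top\psi_b)^2}{\|\psi_a\|\|\psi_b\|}\le\sum_{a,b}|\psi_a^\top\psi_b|.$$
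The last two displays give $\kappa\ge d^2/(3r)$. ∎

## Appendix E. Proof of Theorem 4

**The optimal rate.** For a word $w$ of length $T$, the product $A_w=A^{(w_T)}\cdots A^{(w_1)}$ is block diagonal. Its first block is $e_ag_a^\top$ if $w=w(a)$, and it is zero if $w$ is not an assigned word. Products of such blocks are zero or of the form $\pm e_ag_b^\top$, so they have norm at most $\sqrt d$.

An arbitrary product of the $A^{(k)}$ permutes the blocks. On each block it consists of projectors, then complete cycles, then one incomplete cycle of norm at most $\sqrt d$. All products therefore have norm at most $d$. Since $e_ag_a^\top$ has an eigenvalue of modulus one and $B^{(k)}=0$, we get $\beta_*=1$.

Adding $\varepsilon I$ to $M^{(k)}$ adds $\varepsilon\operatorname{tr}(W)I$ to $\mathcal M_k(W)$. Under every controller the second moments can then only increase, so $\beta_*\ge1$. For $u=0$, variation of constants gives
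$$\operatorname{tr}X_t\le d^2\operatorname{tr}X_0+\varepsilon nd^2\sum_{s<t}\operatorname{tr}X_s.$$
By induction, $\operatorname{tr}X_t\le d^2(1+\varepsilon nd^2)^t\operatorname{tr}X_0$.

**The lower bound.** Let $(Q,Z)$ solve $(\mathrm S_r)$ for $\beta$, with or without the perturbation. Put $R=2h-q\ge0$. For $Y\succeq0$ and $Y'=A^{(k)\top}YA^{(k)}$, we have
$$\langle Y,\mathcal F_k(Y')\rangle\ge\langle Y,A^{(k)}\mathcal H(Y')A^{(k)\top}\rangle=h(Y').$$
Thus (4) with $X=-\lambda Y'$ and $\lambda>0$ gives
$$2\lambda h(Y')-\beta^2\lambda^2q(Y')\le R(Y).$$
Take first $\lambda=\beta^{-2}$. Then take $\lambda=\beta^{-2}/2$ and use $q\le2h$. The results are
$$R(Y')\le\beta^2R(Y),\qquad h(Y')\le2\beta^2R(Y).$$
Apply the first inequality $T-1$ times and the second once. Since $R\le2h$,
$$h(A_w^\top YA_w)\le4\beta^{2T}h(Y)\qquad(Y\succeq0).$$
The slack variable thus contributes a single factor $4$, independent of $T$. The same mechanism appears in Ando's description of operators of numerical radius one [17].

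Finally, $A_{w(a)}^\top e_a=g_a$. Lemma 1 applies with $\kappa=4\beta^{2T}$ and gives (9). ∎

## Appendix F. Proof of Proposition 1

**Statement 1.** The construction uses a trace argument familiar from lower bounds on projection constants. Let $G$ have order $N$, and let $P_\pm=\frac12(I\pm G/\sqrt N)$. These are complementary orthogonal projectors of trace $N/2$, and $P_+e_k\ne0$ for all $k$. Take $n=m=N$, and define mode $k$ by
$$x_{t+1}=P_+e_ke_k^\top\big(\sqrt NP_+x_t+P_-u_t\big).$$

After mode $l$, the state has the form $\alpha P_+e_l$. The input $-\alpha\sqrt Ne_l$, followed by mode $k$, produces $\alpha G_{kl}P_+e_k$. Hence $\beta_*\le1$, and Theorem 3 gives $\gamma_\infty\le\sqrt N$.

Under a constant gain $K$, mode $k$ has the eigenvector $P_+e_k$ with eigenvalue
$$\lambda_k=e_k^\top\big(\sqrt NP_+-P_-KP_+\big)e_k.$$
Since $\operatorname{tr}(P_-KP_+)=0$, the average of the $\lambda_k$ is $\sqrt N/2$. Some mode therefore has $\lambda_k^2\ge N/4$.

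**Statement 2.** Let $\mathcal E$ be the edge set of the complete graph on $\{1,\dots,\nu\}$. The state is $(s,z)\in\mathbb R\times\mathbb R^{\mathcal E}$, and the input is $u\in\mathbb R^{\mathcal E}$. For an edge $f=\{a,b\}$ with $a<b$, define the loads on its endpoints by
$$\ell_{f,a}=z_f/2+u_f,\qquad\ell_{f,b}=z_f/2-u_f.$$
There are two modes for each $k\in\{1,\dots,\nu\}$.

- *Prepare $k$:* $s^+=0$ and $z^+=\sqrt{\nu-1}\,s\,e_f$, where $f$ is a uniformly random edge containing $k$.
- *Measure $k$:* $z^+=0$ and $s^+=\sum_{f\ni k}\eta_f\ell_{f,k}$, where the $\eta_f$ are independent uniform signs.

We first bound $\gamma_\infty$. Let $S_0$ be the projector onto the coordinate $s$, and let $S_l$ be the projector onto the coordinates $z_f$ with $f\ni l$. Let $W_0=J_0S_0J_0^\top$. For $l\ge1$, let $W_l=\sum_{f\ni l}w_{f,l}w_{f,l}^\top$, where $w_{f,l}$ has $s=0$, $z=e_f$ and $u=\pm e_f/2$, with the sign chosen so that $\ell_{f,l}=0$. The state block of $W_l$ is $S_l$.

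"Prepare $k$" maps $W_0$ to $S_k$ and the other $W_l$ to zero. "Measure $k$" maps $W_0$ and $W_k$ to zero and the other $W_l$ to $S_0$.

With $\beta=(\nu-1)^{1/4}$, set
$$\mathcal Z(X)=\langle S_0,X\rangle W_0+\beta^{-2}\sum_{l\ge1}\langle S_l,X\rangle W_l.$$
This comes from some $Z\succeq0$ by (R), and
$$h(Y)=\langle S_0,Y\rangle^2+\beta^{-2}\sum_{l\ge1}\langle S_l,Y\rangle^2.$$
For the two kinds of mode, $\langle Y,\mathcal F(X)\rangle$ equals, respectively,
$$\langle S_0,X\rangle\langle S_k,Y\rangle\qquad\text{and}\qquad\beta^{-2}\langle S_0,Y\rangle\sum_{l\ge1,\ l\ne k}\langle S_l,X\rangle.$$
Both expressions satisfy (6).

To make $h$ definite, add $\varepsilon J_0XJ_0^\top$ to $\mathcal Z(X)$, which gives $h_\varepsilon=h+\varepsilon\|\cdot\|_F^2$. The range of each vertex map is spanned by one of the $S_l$. The additional term in $\langle Y,\mathcal F(X)\rangle$ is therefore at most
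$$c\,\varepsilon\|X\|_F\sqrt{h(Y)}\le c\sqrt\varepsilon\sqrt{h_\varepsilon(X)h_\varepsilon(Y)}$$
in absolute value, with $c$ independent of $\varepsilon$. Letting $\varepsilon\to0$ proves $\gamma_\infty\le(\nu-1)^{1/4}$.

Now fix a controller that uses only the states, and start at $(s,z)=(1,0)$. Draw $k_0,k_1,\dots$ independently and uniformly. Apply "prepare $k_j$" at time $2j$ and "measure $k_j$" at time $2j+1$.

Condition on all modes and noise before time $2j$, and on the edge $f$ drawn at time $2j$. This determines $x_{2j+1}$ and $u_{2j+1}$, while $k_j$ remains uniform on the two endpoints of $f$. The conditional mean of $s_{2j+2}^2$ is thus at least
$$\tfrac12\big[(z_f/2+u_f)^2+(z_f/2-u_f)^2\big]\ge\frac{z_f^2}4=\frac{\nu-1}4\,s_{2j}^2.$$
Averaged over the mode sequences, $\mathrm E\,s_{2j}^2\ge((\nu-1)/4)^j$. A bound that holds for every sequence also holds on average, so every achieved rate is at least $\frac12(\nu-1)^{1/2}$. ∎
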